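# Relative-Error Distances in the Knowledge Compilation Map for Quantum Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision diagrams and tensor networks store quantum states compactly, but comparing two stored states can be intractable. The fidelity is #P-hard for two matrix product states (MPS) with different qubit orders, and for two local invertible map decision diagrams (LIMDDs) even with the same order. Direct sampling gives only additive error, which cannot resolve exponentially small distances.

We show that the *infidelity* nevertheless has a fully polynomial randomized approximation scheme (FPRAS). Each state may be an MPS, a tree tensor network, a stabilizer decomposition or a Pauli-labeled LIMDD. The orders and trees may be unrelated, except that two LIMDDs must share an order. More generally, we approximate the norm of, and sample from, any sum of a fixed number of tree tensor networks, two LIMDDs with a common order, and a stabilizer decomposition, however strongly the terms cancel.

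The method also gives an FPRAS for the total variation distance between two bounded-treewidth graphical models on binary variables, whose graphs may differ. For restricted Boltzmann machines, the infidelity has no FPRAS unless NP = RP.

## 1 Introduction

Classical tools for quantum computing rely on compressed representations of state vectors. Vinkhuijzen, Coopmans and Laarman [1] placed the main ones in a knowledge compilation map: the decision diagrams ADD, SLDD× (QMDD) and LIMDD, together with MPS and restricted Boltzmann machines (RBM). They found that MPS and LIMDD are incomparable in succinctness, so neither can replace the other.

Their map also shows an obstacle to using both. Under the exponential time hypothesis, fidelity is intractable for any data structure in which graph states and Dicke states can be built efficiently, and LIMDD is one of these. MPS avoids the obstacle only while all operands have the same qubit order. This affects verification, where a state produced by one tool must be compared with a state produced by another.

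Verification, however, usually concerns states that are close, and the quantity of interest is one minus the fidelity. The two quantities are equally hard to compute exactly. Additive estimates [3] take time polynomial in the inverse of the distance to be resolved. In this work we obtain *relative* error, in time that does not depend on how small the distance is.

**Tractability.** In Sec. 3 we give an FPRAS for the infidelity between any two of the structures in [1] other than RBM. We also cover tree tensor networks and stabilizer decompositions. The variable orders are arbitrary, unless both operands are LIMDDs. The result follows from a theorem on norms of sums with a fixed number of incompatible terms.

That theorem has classical consequences too. Earlier schemes for the total variation distance between bounded-treewidth Bayesian networks need a common graph [11], and we remove this requirement for binary variables. We also obtain an FPRAS for counting even induced subgraphs, the problem from which [1] derives its hardness result.

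**A sufficient condition.** In Sec. 4 we isolate the property behind these results. Among any list of cofactors of an MPS, or of a sum of two LIMDDs, a few generate all the others through short identities with bounded coefficients. Applying these identities to a sum removes that summand exactly. What remains tells a sampling algorithm which cofactors it must keep.

The appendices contain all proofs.

## 2 Data Structures for Quantum States

### 2.1 Quantum Information

An $n$-qubit vector is a function $F:\{0,1\}^n\to\mathbb C$, not necessarily normalized. For $p\in\{1,2\}$ we write $\|F\|_p^p=\sum_x|F(x)|^p$. The *measurement distribution* of $F\ne0$ is $|F(x)|^2/\|F\|_2^2$. The *infidelity* of nonzero vectors $\psi,\varphi$ is

$$1-\frac{|\langle\varphi|\psi\rangle|^2}{\|\varphi\|_2^2\,\|\psi\|_2^2},$$

which is the squared trace distance between the two states.

If $a$ assigns bits to some of the qubits, the *cofactor* $F_a$ is the restriction of $F$ to the remaining ones. Given a qubit order, a *prefix* of length $j$ is an assignment to the first $j$ qubits.

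A *label* is an operator $L=\lambda X^\xi Z^\zeta$, where $\lambda$ is a scalar, possibly zero, and the bit strings $\xi,\zeta$ indicate where the Pauli gates $X$ and $Z$ act. We put $|L|=|\lambda|$. Products of labels are labels, and $\|LF\|_p=|L|\,\|F\|_p$.

Input numbers lie in a fixed cyclotomic field containing $i$, for instance $\mathbb Q(e^{i\pi/4})$, and time is measured in bit operations. An *FPRAS* returns a value within a factor $1\pm\varepsilon$ of the answer with probability at least $1-\delta$. Its time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. Success probability $3/4$ suffices, by taking medians. Random choices with non-dyadic probabilities are made with exponentially small error, which we absorb into the failure probability.

### 2.2 Data Structures

**Matrix product states (MPS).** An MPS consists of a qubit order and matrices $A_j^0,A_j^1$. In that order it represents $\psi(x)=A_1^{x_1}\cdots A_n^{x_n}$, a $1\times1$ product. The largest matrix dimension is the *bond dimension*.

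**Tree tensor networks (TTN).** A TTN has a rooted binary tree whose leaves are the qubits. Each node carries a list of vectors on the qubits below it. A leaf carries $|0\rangle,|1\rangle$. Each vector at an internal node is given as a linear combination of tensor products of vectors at its two children. The represented vector is a given linear combination of those at the root. An MPS is a TTN on a caterpillar tree. Amplitudes, and the Gram matrix at each node, are computable bottom-up in polynomial time.

**Decision diagrams.** A LIMDD [2] has a qubit order, one layer of nodes per qubit, and a leaf representing $1$. Each other node $u$ has children $u_0,u_1$ in the next layer and labels $L_{u,0},L_{u,1}$, and represents

$$|u\rangle=|0\rangle\otimes L_{u,0}|u_0\rangle+|1\rangle\otimes L_{u,1}|u_1\rangle .$$

The diagram represents its root multiplied by one more label. We do not require it to be reduced. Fixing the first qubit of $L|u\rangle$ gives a label times a child of $u$. Hence every prefix cofactor is a label times a node, and can be found in polynomial time.

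A *Z-LIMDD* has only labels $\lambda Z^\zeta$. ADD and SLDD× translate in polynomial time to both Z-LIMDD and MPS [1], so all our algorithms apply to them.

**Stabilizer decompositions (Stab).** These are explicit linear combinations of any number of stabilizer states, each scaled to have entries in $\{0,\pm1,\pm i\}$. Cofactors, Pauli images and inner products of stabilizer states, including their phases, are computable in polynomial time [4].

**Restricted Boltzmann machines (RBM).** An RBM represents $e^{\alpha\cdot x}\prod_j(1+e^{\beta_j+W_j\cdot x})$. Its parameters are specified through their exponentials.

For each structure other than RBM, the squared $2$-norms of all prefix cofactors are exactly computable in polynomial time. We can therefore sample the measurement distribution one qubit at a time.

## 3 Tractability of Distance Queries

A *class* is a set of represented vectors. The class $\mathcal C+\mathcal D$ consists of pairs $(G,\psi)\in\mathcal C\times\mathcal D$ on the same qubits, read as $G+\psi$. Every structure above other than RBM absorbs scalars, so sums include linear combinations.

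**Definition 1.** A class is *$p$-approximable* if $\|F\|_p^p$ has an FPRAS on it and, for $F\neq0$, the distribution $|F(x)|^p/\|F\|_p^p$ can be sampled within total variation distance $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

Our main result makes no assumption on the amount of cancellation in a sum.

**Theorem 1.** Fix $k$.

1. Sums of $k$ TTNs, each on its own tree, two LIMDDs with a common order, and one stabilizer decomposition are $2$-approximable.
2. Sums of $k$ MPS, each in its own order, and two LIMDDs with a common order are $1$-approximable.

The order of the LIMDDs need not be related to the other orders or trees. The degree of the polynomial running time is $2^{O(k)}$.

**Table 1.** Infidelity to relative error. The TTN entries include ADD, SLDD× and MPS. Orders and trees are arbitrary unless stated. ✓ means exactly computable in polynomial time, which was known. ✓′ means that an FPRAS exists. ∘ means that none exists unless NP = RP.

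| | TTN | Stab | LIMDD | RBM |
|---|---|---|---|---|
| **TTN** | ✓′ | ✓′ | ✓′ | ∘ |
| **Stab** | ✓′ | ✓ | ✓′ | ∘ |
| **LIMDD** | ✓′ | ✓′ | ✓′ (common order) | ∘ |
| **RBM** | ∘ | ∘ | ∘ | ∘ |

**Theorem 2.** The infidelity has an FPRAS for every pair marked ✓′ in Table 1.

This also applies to circuits. If $n$-qubit unitaries $U,V$ are stored as $2n$-qubit vectors, their infidelity is $1-|\mathrm{tr}\,U^\dagger V|^2/4^n$.

**Theorem 3.** The total variation distance has an FPRAS for:

1. the measurement distributions of two states, each an MPS or a LIMDD, in arbitrary orders except that two LIMDDs must share one;
2. two Bayesian networks or Markov random fields on binary variables, with the same observed variables, whose (moralized) graphs each have treewidth bounded by a constant. The graphs may differ, and each model may have hidden variables.

**Corollary 4.** There is an FPRAS for:

1. the number of inputs on which two OBDDs with arbitrary orders, or two structured d-DNNFs with arbitrary given vtrees, disagree;
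2. the number of $r$-vertex induced subgraphs of a graph that have an even number of edges, and likewise an odd number, where $r$ is part of the input.

For the second problem, Jerrum and Meeks [5] gave a scheme that is fixed-parameter tractable in $r$.

With diagonal labels we can go beyond two diagrams.

**Theorem 5.** For fixed $k$, sums of $k$ Z-LIMDDs with a common order are $1$-approximable and $2$-approximable. The degree of the running time is $O(k^2)$.

The next theorem rules out several strengthenings.

**Theorem 6.**

1. For every pair marked ✓′, computing the infidelity exactly is #P-hard, and deciding whether the fidelity is nonzero is NP-hard. Thus the fidelity itself has no FPRAS unless NP = RP.
2. Deciding whether an RBM has nonzero infidelity with $|0\cdots0\rangle$ is NP-hard. This gives the entries ∘.
3. Deciding whether a sum of $k$ Z-LIMDDs with a common order is nonzero is W[1]-hard in the parameter $k$.

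## 4 Approximability of Data Structures

### 4.1 A Sufficient Condition for Approximability

Our algorithm sweeps through the qubits and maintains a short list of weighted prefixes. The list doubles at each qubit and must then be thinned. To thin it safely, it is enough to find a few entries that together are not much lighter than any other entry. Their actual masses need not be known.

**Lemma 7 (Thinning).** Consider a class of vectors $F$, each with a qubit order, whose amplitudes are computable in polynomial time. Let $K$ be polynomial in the size of $F$.

Suppose an algorithm receives $F$ and a nonempty list of pairs $(a_t,w_t)$, where the $a_t$ are prefixes of equal length and the $w_t$ are integer powers of $4$. Suppose it always returns a nonempty set $B$ of at most $K$ indices, and that with probability at least $1-\gamma$,

$$w_t\|F_{a_t}\|_p^p\;\le\;K\sum_{b\in B}w_b\|F_{a_b}\|_p^p\qquad\text{for all }t. \tag{1}$$

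If its time is polynomial in its input size and $\log(1/\gamma)$, then the class is $p$-approximable.

We obtain such sets for sums $G+\psi$ from separate properties of the two summands.

**Definition 2.** A class $\mathcal C$ is *closed* if, given $G\in\mathcal C$, assignments $a_1,\dots,a_m$ to one arbitrary set of qubits, and labels $L_1,\dots,L_m$, we can compute a representation of $\sum_iL_iG_{a_i}$ in $\mathcal C$ in polynomial time. A vector on no qubits is represented by its value, so this includes computing amplitudes.

A *rough estimator* returns $\|G\|_p$ within a factor polynomial in the number of qubits, in polynomial time and with probability at least $3/4$.

**Definition 3.** A class $\mathcal D$ has *short relations* if each $\psi\in\mathcal D$ has a qubit order and polynomial-time computable amplitudes, and the following holds for some $K$ polynomial in the size of $\psi$.

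Given prefixes $a_t$ of equal length and positive rationals $r_t$, put $\psi_t=r_t\psi_{a_t}$. In polynomial time we can find a set $B$ of at most $K$ indices and, for each $t$, an identity

$$\psi_t=\sum_iL_{t,i}\,\psi_{b(t,i)} \tag{2}$$

with at most $K$ terms, where $b(t,i)\in B$ and the $L_{t,i}$ are labels with $|L_{t,i}|\le1$.

**Theorem 8 (A sufficient condition).** If $\mathcal C$ is closed and has a rough estimator for the $p$-norm, and $\mathcal D$ has short relations, then $\mathcal C+\mathcal D$ is $p$-approximable.

The proof evaluates the two sides of (2) on $G+\psi$. Their difference no longer involves $\psi$, so its norm can be estimated. Adding the index with the largest difference to $B$ gives (1).

### 4.2 Applying the Condition to Quantum Representations

**Lemma 9.** MPS have short relations.

**Lemma 10.** Sums of two LIMDDs with a common order have short relations.

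The cofactors in Lemma 10 can span a space of exponential dimension. Its proof uses chains of Pauli subgroups in place of linear dependence.

A TTN has no preferred linear order, so we remove it by interpolation at the nodes of its tree.

**Lemma 11.** If $\mathcal C$ is closed and has a rough estimator for the $2$-norm, then $\mathcal C+\mathrm{TTN}$ has one too.

## 5 Related Work

The closest predecessors are exact equality tests. Fortune, Hopcroft and Schmidt [6] compare ordered branching programs with different orders. Raz and Shpilka [7] test an algebraic branching program by keeping a basis at each layer. Gurjar, Korwar, Saxena and Thierauf [8] test whether a fixed number of read-once oblivious programs, which are MPS, sum to zero. They apply the linear dependencies of one summand to the others, also with an exponent $2^{O(k)}$. Theorem 8 takes this elimination idea from them and makes it quantitative. Equality of LIMDDs is decided through canonical forms [2], which Quist et al. [13] study for other label groups. These tests do not estimate a nonzero distance.

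Van den Nest [3] estimates overlaps additively from samples and amplitudes. Exact contraction methods, such as those of Hauru and Vidal [24], use a common tree. Relative approximations of total variation distance are known for product distributions [9], Markov chains in a common order [10], and bounded-treewidth Bayesian networks on a common graph [11]. He et al. [12] study the trace distance of mixed product states. In all of these the operands share their structure. Our contribution concerns operands that do not, and LIMDDs, for which a shared order does not make the overlap tractable.

Several tools are borrowed:

- Lemma 7 combines sensitivity sampling [15] with the peeling argument of Varadarajan and Xiao [16]. That polynomial-factor estimates can be boosted for self-reducible problems is due to Sinclair and Jerrum [14].
- Lemma 9 uses the barycentric spanners of Awerbuch and Kleinberg [17]. The subgroup argument in Lemma 10 is related to code and Cayley graph sparsification [18].
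- Lemma 11 combines a parent-Hamiltonian witness, as in MPS tomography [21], with the unbiasedness of volume sampling, shown by Dereziński and Warmuth [19].
- The reduction in Theorem 6(1) is the standard one that gives each occurrence of a variable its own copy.

## 6 Discussion

The hardness of fidelity does not prevent quantitative verification. For the pairs marked ✓′, each state can stay in the representation that suits it, and the distance can still be estimated to relative error at every scale. RBM is the one structure in the map of [1] for which we show this to be impossible, assuming NP ≠ RP. The polynomials in our bounds are large, and we make no claim about practical performance.

We have not settled two LIMDDs with different orders, or the norm of a sum of three or more LIMDDs with general Pauli labels. Also open are sums of an unbounded number of MPS in different orders, and Theorem 1(2) for TTNs of polynomial bond dimension.

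## A Proofs of Sec. 3

This appendix uses the results of Sec. 4, which App. B proves independently.

### A.1 Norms and distances

**Proof of Theorem 1.** The class of MPS is closed. Fixing a qubit absorbs one matrix into a neighbor, so all cofactors on a given set of qubits are MPS in the same induced order. Labels act qubit by qubit, and MPS in one order are added by taking direct sums of their matrices. The same argument, with the induced tree, shows that TTNs are closed. Stabilizer decompositions are closed by [4]. A sum of closed classes is closed, since the operation in Definition 2 is linear.

For part 1, let $\mathcal C_0$ be the stabilizer decompositions, whose squared norms are exactly computable, and let $\mathcal C_j=\mathcal C_{j-1}+\mathrm{TTN}$. By Lemma 11 and induction, $\mathcal C_k$ has a rough estimator. Apply Theorem 8 to $\mathcal C_k$ and the class in Lemma 10.

For part 2, let $\mathcal C_0$ contain only zero vectors and let $\mathcal C_j=\mathcal C_{j-1}+\mathrm{MPS}$. By Theorem 8, Lemma 9 and induction, each $\mathcal C_j$ is $1$-approximable and hence has a rough estimator. Finish with Lemma 10 as before.

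Each induction step makes polynomially many calls to the preceding estimator, on inputs of polynomial size, with degrees independent of $k$. The final step uses an estimator whose error factor is at most $n^{O(k)}$. The total degree is therefore $2^{O(k)}$. ∎

**Proof of Theorem 2.** All norms are $2$-norms. Put $\lambda_*=\langle\varphi|\psi\rangle/\|\varphi\|^2$ and $d=\|\psi-\lambda_*\varphi\|^2$. The infidelity is $d/\|\psi\|^2$, and

$$\|\psi-\lambda\varphi\|^2=d+\|\varphi\|^2|\lambda-\lambda_*|^2 .$$

Draw $x$ from the measurement distribution of $\varphi$ and let $Y=\psi(x)/\varphi(x)$. Then $\mathbb EY=\lambda_*$ and

$$\|\varphi\|^2\,\mathbb E|Y-\lambda_*|^2=\sum_{x:\,\varphi(x)\neq0}|\psi(x)-\lambda_*\varphi(x)|^2\le d .$$

Let $\lambda$ be the mean of $\lceil48/\varepsilon\rceil$ independent copies of $Y$. By Markov's inequality, with probability at least $15/16$,

$$d\le\|\psi-\lambda\varphi\|^2\le(1+\varepsilon/3)\,d .$$

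Theorem 1(1), with $k=2$ and unused terms set to zero, estimates the middle quantity within $1\pm\varepsilon/3$. Divide by the exactly known $\|\psi\|^2$. ∎

**Proof of Theorem 3.** The distance between distributions $P,Q$ is $\frac12\|P-Q\|_1$. By Theorem 1(2), it suffices to represent $P$ and $Q$ themselves as vectors.

For an MPS $\psi$, the matrices $A_j^b\otimes\overline{A_j^b}$ represent $|\psi(x)|^2$. For a LIMDD, replacing each label $\lambda X^\xi Z^\zeta$ by $|\lambda|^2X^\xi$ does the same. Dividing by $\|\psi\|_2^2$ proves part 1.

For part 2, consider one model with $N$ variables. Compute a tree decomposition of constant width [22]. Turn it into a path decomposition as follows: remove a centroid bag, recurse on the components, concatenate the results, and add the removed bag to every resulting bag. The bags now have size $O(\log N)$.

Assign each factor, and each observed variable, to one bag containing it. Sweeping along the path gives a product of transfer matrices indexed by bag assignments, of dimension $N^{O(1)}$. At its assigned bag, an observed variable contributes a diagonal matrix that checks its value. Hidden variables are summed by the matrix product. This is an MPS in an order that depends on the model, and the sum of its entries, needed for normalization, is exactly computable. ∎

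**Proof of Corollary 4.** For Boolean functions $f,g$, the number of disagreements is $\|f-g\|_2^2$. An OBDD is an ADD. A structured d-DNNF becomes a TTN after smoothing: the gates at a vtree node give its vectors, and determinism turns disjunction into addition. Apply Theorem 1(1).

For part 2, let $D$ be a polynomial-size SLDD× for the indicator of strings of weight $r$. Let $e(x)$ count the edges induced by $x$. In the layer of each vertex, multiply every high edge by $Z$ on all later neighbors of that vertex. This gives a Z-LIMDD for $D'(x)=(-1)^{e(x)}D(x)$. The two counts are $\frac14\|D\pm D'\|_2^2$. ∎

### A.2 Sums of Z-LIMDDs

In the next lemma, $\beta\cdot c$ denotes $\sum_i\beta_ic_i$.

**Lemma 12.** Given a list of pairs $(m_t,c_t)\in\mathbb F_2^d\times\mathbb C^k$, we can find a set $B$ of at most $(k+1)d^{k+1}$ indices, in time $d^{O(k)}$ times a polynomial, with the following property. For all $\alpha\in\mathbb F_2^d$, $\beta\in\mathbb C^k$ and $t$ with $\alpha\cdot m_t=1$, some $b\in B$ satisfies

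$$\alpha\cdot m_b=1\qquad\text{and}\qquad|\beta\cdot c_t|\le(2^k-1)\,|\beta\cdot c_b| .$$

*Proof.* We use induction on $k$. For $k=0$, take a basis of the span of the $m_t$ from the list.

For $k>0$, sort the list by decreasing $|c_{t,k}|$ and greedily select a basis $B_0$ of that span. For each $b\in B_0$, form the list of indices $t$ at or after $b$. In it, replace $c_t$ by $c_t'=c_t-\theta_tc_b$, where $|\theta_t|\le1$ is chosen to cancel the last coordinate. Induction gives a set $B_b$ for this list. Let $B$ be the union of $B_0$ and all the $B_b$. It has at most $d+d\cdot kd^k\le(k+1)d^{k+1}$ elements.

Suppose $\alpha\cdot m_t=1$. The vector $m_t$ is a sum of basis vectors at or before $t$, so one such $b\in B_0$ has $\alpha\cdot m_b=1$. Induction gives $b'\in B_b$ with $\alpha\cdot m_{b'}=1$ and $|\beta\cdot c_t'|\le(2^{k-1}-1)|\beta\cdot c'_{b'}|$. Hence

$$|\beta\cdot c_t|\le|\beta\cdot c_b|+(2^{k-1}-1)\big(|\beta\cdot c_{b'}|+|\beta\cdot c_b|\big),$$

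and one of $b,b'$ is as required. ∎

**Proof of Theorem 5.** We verify the hypothesis of Lemma 7. Group the prefixes by the tuple of nodes $(v_1,\dots,v_k)$ that they reach. Within a group,

$$A_t:=w_t^{1/p}F_{a_t}=\sum_{i=1}^kc_{t,i}Z^{\zeta_{t,i}}|v_i\rangle .$$

Let $m_t$ list the values of all monomials of degree at most $k$, including the constant one, in the bits of $\zeta_{t,1},\dots,\zeta_{t,k}$. Its length is $d\le(kn+1)^k$. Take $B$ from Lemma 12.

Fix $t$ and an assignment $y$ to the remaining qubits. Consider the condition on an index $s$ that $\zeta_{s,i}\cdot y=\zeta_{t,i}\cdot y$ for all $i$. Its indicator is a product of $k$ affine forms over $\mathbb F_2$, so it equals $\alpha\cdot m_s$ for some $\alpha$. When the condition holds, $A_s(y)=\beta\cdot c_s$, where $\beta_i=(-1)^{\zeta_{t,i}\cdot y}\langle y|v_i\rangle$. Therefore $|A_t(y)|\le2^k\max_{b\in B}|A_b(y)|$. Summing $p$-th powers over $y$ gives

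$$\|A_t\|_p^p\le2^{kp}\sum_{b\in B}\|A_b\|_p^p .$$

For input size $N$ there are at most $N^k$ groups. The union of their sets satisfies (1) with $K=N^{O(k^2)}$. ∎

### A.3 Hard queries

**Proof of Theorem 6.**

*Part 1.* Take a CNF with nonempty clauses in which every variable occurs, and use one qubit per occurrence. Let $f$ indicate that all clauses are satisfied. Let $g$ indicate that all copies of each variable agree. Both are nonzero, and $\langle f|g\rangle$ is the number of models.

The vector $f$ has a constant-width ADD when occurrences are ordered by clause, so it is a small TTN and a small LIMDD. The vector $g$ has a constant-width ADD when occurrences are ordered by variable. It is also a product of GHZ states, hence one stabilizer state.

Finally, $g$ has a LIMDD with one node per layer in the order of $f$. All low labels are the identity. At the first occurrence of a variable, the high label is $X$ on its later occurrences. At every other occurrence the high label is $0$.

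Thus $(f,g)$ is an instance of every pair marked ✓′. The norms are computable, so the fidelity determines the number of models.

*Part 2.* The number $\tau(x)$ of true literals of a clause is an affine function of $x$. So $1-2^{\tau(x)}$ is an RBM factor, and it vanishes exactly when the clause is false. Hence the models of any CNF form the support of a small RBM.

Given a CNF, add a variable $z$, replace each clause $C$ by $\neg z\vee C$, and add $z\vee\neg x_i$ for all $i$. The all-zero string is a model of the result. There is another model exactly when the original formula is satisfiable, which is therefore exactly when the infidelity with $|0\cdots0\rangle$ is nonzero. All four structures represent $|0\cdots0\rangle$ succinctly. An FPRAS would put NP inside BPP, which implies NP = RP.

*Part 3.* We reduce from Multicolored Clique, which is W[1]-hard [23]. Let the color classes be $V_1,\dots,V_r$, with one qubit per vertex. Let $D$ indicate that exactly one vertex of each class is chosen. It has a constant-width ADD when the vertices are ordered by class. Let $e_{ij}(x)$ count the chosen edges between $V_i$ and $V_j$. The vector

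$$D(x)\prod_{i<j}\big(1-(-1)^{e_{ij}(x)}\big)$$

is nonzero exactly when a multicolored clique exists. Expanding the product gives $k=2^{\binom r2}$ terms. Each is a small Z-LIMDD in the order of $D$, by the construction in Corollary 4. ∎

## B Proofs of Sec. 4

### B.1 A sufficient condition for approximability

**Proof of Lemma 7.** Put $h(a)=\|F_a\|_p^p$, so that $h(a)=h(a0)+h(a1)$. The *mass* of a list is $\sum_tw_th(a_t)$. Start with the empty prefix at weight $1$, whose mass is $Z=\|F\|_p^p$. Let $M$ be a power of $4$, to be chosen below, and put $\Lambda=K^2(2+\log_2M)$. Perform $n$ rounds, each consisting of three steps.

1. *Extend.* Replace each entry $(a,w)$ by $(a0,w)$ and $(a1,w)$. The mass $H$ is unchanged, and there are at most $2M$ entries.

2. *Score.* Apply the assumed algorithm to get $B_1$, apply it to the remaining entries to get $B_2$, and continue until none remain. Give each $t\in B_\ell$ the score $\sigma_t=K/\ell$. Then $\sum_t\sigma_t\le K^2(1+\ln 2M)\le\Lambda$. Let $q_t$ be the largest integer power of $4$ not exceeding $\sigma_t/(2\Lambda)+1/(4M)$. We have $\sum_tq_t\le1$ and $q_t\ge\max\{\sigma_t/(8\Lambda),\,1/(4M)\}$.

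3. *Resample.* Make $M$ independent draws. A draw produces $(a_t,\,w_t/(Mq_t))$ with probability $q_t$, and nothing with the remaining probability. The results form the new list.

The weights remain powers of $4$ and have $O(n\log M)$ bits. After the last round all prefixes are full strings, so the final mass $\hat Z$ can be evaluated from amplitudes to any required relative precision. This is the estimate.

*Accuracy.* Suppose (1) holds for all calls in a round. An entry $t\in B_\ell$ was present in each of the first $\ell$ calls, and the sets they returned are disjoint. Adding these $\ell$ inequalities gives $\ell\,w_th(a_t)\le KH$, that is, $w_th(a_t)\le\sigma_tH$.

Each draw therefore contributes between $0$ and $8\Lambda H/M$ to the new mass $H'$, and $\mathbb EH'=H$. Hoeffding's inequality gives

$$\Pr\big[|H'-H|>\eta H\big]\le2\exp\!\big(-\eta^2M/(32\Lambda^2)\big).$$

Take $\eta=\varepsilon/(2n)$. Since $\Lambda$ is logarithmic in $M$, some $M$ polynomial in $n$, $K$, $1/\varepsilon$ and $\log(1/\delta)$ makes this probability at most $\delta/(2n)$. There are at most $2Mn$ calls, and we use $\gamma=\delta/(4Mn)$ for each. For $\varepsilon\le1$, the event $\mathcal G$ that $|\hat Z-Z|\le\varepsilon Z$ then has probability at least $1-\delta$.

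*Sampling.* Output a final entry with probability proportional to its mass, or any string if $\hat Z=0$. For $S\subseteq\{0,1\}^n$, let $\hat Z(S)$ be the final mass on $S$. Resampling preserves the expected weight of every prefix, whether or not (1) holds. Hence $\mathbb E\hat Z(S)=h(S):=\sum_{x\in S}h(x)$. In particular,

$$\mathbb E[\hat Z\,\mathbf 1_{\neg\mathcal G}]\le Z-(1-\delta)(1-\varepsilon)Z\le(\varepsilon+\delta)Z .$$

It follows that

$$\Pr[\text{output}\in S]\ge\frac{\mathbb E[\hat Z(S)\mathbf 1_{\mathcal G}]}{(1+\varepsilon)Z}\ge\frac{h(S)}Z-2\varepsilon-\delta .$$

This holds for every $S$, so the total variation error is at most $2\varepsilon+\delta$. Rescaling the parameters completes the proof. ∎

**Proof of Theorem 8.** Let $F=G+\psi$, and use the order of $\psi$. Given a list as in Lemma 7, put $r_t=w_t^{1/p}$, which is rational. Write $F_t,G_t,\psi_t$ for the cofactors at $a_t$ scaled by $r_t$. Compute $B$ and the identities (2), and define

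$$R_t=F_t-\sum_iL_{t,i}F_{b(t,i)}=G_t-\sum_iL_{t,i}G_{b(t,i)} .$$

Since $\mathcal C$ is closed, we can represent each $R_t$ in $\mathcal C$. Using medians, estimate all the norms $\|R_t\|_p$ within a factor $\kappa=\mathrm{poly}(n)$, with total failure probability at most $\gamma$. Let $t_*$ have the largest estimate. Then $\|R_t\|_p\le\kappa^2\|R_{t_*}\|_p$ for all $t$.

Return $B'=B\cup\{t_*\}$, and let $\mu=\max_{b\in B'}\|F_b\|_p$. Each identity has at most $K$ terms, with labels of modulus at most $1$. Thus $\|R_{t_*}\|_p\le(K+1)\mu$, and for every $t$,

$$\|F_t\|_p\le K\mu+\|R_t\|_p\le\big(K+\kappa^2(K+1)\big)\mu .$$

Taking $p$-th powers gives (1) for $B'$, with a polynomial that does not depend on the list. Apply Lemma 7. ∎

### B.2 Short relations for MPS and LIMDD

**Proof of Lemma 9.** The scaled cofactor $\psi_t$ is the image of the row vector $\rho_t=r_tA_1^{a_{t,1}}\cdots A_j^{a_{t,j}}$ under a linear map that does not depend on $t$.

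Choose from the list a basis $B$ of the span of the $\rho_t$. While some $\rho_t$ has a coefficient of modulus greater than $2$ in this basis, exchange it for the corresponding basis vector. Fix a set of coordinates onto which the span projects bijectively. By Cramer's rule, each exchange more than doubles the modulus of the determinant of the basis in these coordinates. All nonzero such determinants have modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the input size, so there are polynomially many exchanges.

At the end, $\psi_t=\sum_{b\in B}c_{t,b}\psi_b$ with $|c_{t,b}|\le2$. Splitting each term into two halves gives (2), with $K$ equal to twice the bond dimension. ∎

**Proof of Lemma 10.** Group the prefixes by the pair of nodes that they reach. There are polynomially many groups, so it suffices to treat one. Let $u,v$ be the vectors of its two nodes. Multiplying each $\psi_t$ by a label of modulus $1$ does not affect the claim, so we may assume

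$$\psi_t=\alpha_tu+\beta_tP_tv,\qquad P_t=X^{\xi_t}Z^{\zeta_t}.$$

*Removing $u$.* Let index $0$ maximize $|\alpha_t|$. Put $\theta_t=\alpha_t/\alpha_0$, or $\theta_t=0$ if $\alpha_0=0$. Then $|\theta_t|\le1$ and

$$\psi_t-\theta_t\psi_0=P_0\big(\beta_tP_0^{-1}P_t-\theta_t\beta_0I\big)v .$$

Let $S_t$ be $P_0^{-1}P_t$ or $iP_0^{-1}P_t$, whichever squares to $I$, and put $g_t^\pm=\pm S_t$. The operator in parentheses is a linear combination of $I$ and $S_t$, hence of $I-g_t^+$ and $I-g_t^-$. So we can compute scalars $c_t^\pm$ with

$$\psi_t=\theta_t\psi_0+P_0\sum_\pm c_t^\pm(I-g_t^\pm)v . \tag{3}$$

The operators $\frac12(I-g_t^\pm)$ are complementary idempotents. Applying them to (3) isolates each summand:

$$c_t^\pm(I-g_t^\pm)v=\tfrac12(I-g_t^\pm)P_0^{-1}(\psi_t-\theta_t\psi_0). \tag{4}$$

The right side has four terms, each a label of modulus at most $1$ applied to $\psi_t$ or $\psi_0$.

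*Choosing $B$.* Scan all pairs $(c_t^\pm,g_t^\pm)$ with $c_t^\pm\ne0$ by decreasing $|c_t^\pm|$. Keep a pair if its operator is outside the group generated by the operators already kept. Membership in a Pauli subgroup is decided by Gaussian elimination over $\mathbb F_2$ while tracking phases.

All these operators lie in the Pauli group, of order at most $2^{2n+2}$. Each kept operator at least doubles the subgroup, so at most $2n+2$ pairs are kept. Let $B$ consist of $0$ and the indices $t$ of the kept pairs.

*The identities.* Let $(c,g)$ be any scanned pair. Then $g$ lies in the group generated by the kept operators whose coefficients have modulus at least $|c|$. These generators are involutions, and any two commute or anticommute. Every element of their group is therefore a product of distinct generators, possibly times one commutator equal to $-I$.

So $g=g_1\cdots g_r$ with $r\le2n+6$, where each $(c_i,g_i)$ is a kept pair and $|c_i|\ge|c|$. The same Gaussian elimination finds this word. Telescoping gives

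$$c(I-g)v=\sum_{i=1}^r\frac c{c_i}\,g_1\cdots g_{i-1}\cdot c_i(I-g_i)v . \tag{5}$$

Substitute (4) into (5), and (5) into (3). This expresses $\psi_t$ through cofactors indexed by $B$, using at most $1+8(2n+6)$ terms. Every label has modulus at most $1$. ∎

### B.3 Removing a tree tensor network

**Lemma 13.** Let $U$ be the span of the vectors at a TTN node, let $r=\dim U$, and let $\Pi$ be the orthogonal projector onto $U$. In time polynomial in the TTN size and $m$, we can draw a linear map $E$ with range $U$ such that:

1. $E$ fixes $U$ pointwise;
2. $Eg=\sum_ag(a)\,u_a$, where $a$ ranges over at most $mr$ explicit strings and the $u_a\in U$ are explicit;
3. $\mathbb E\|(E-\Pi)g\|_2^2\le(r/m)\|g\|_2^2$ for every fixed $g$.

*Proof.* If $r=0$, take $E=0$. Otherwise, for the analysis, let $V$ be a matrix whose columns $v_1,\dots,v_r$ are an orthonormal basis of $U$. Draw a set $S$ of $r$ rows with probability $|\det V_S|^2$. These probabilities sum to $1$ by the Cauchy–Binet formula. Let $J_Sg=\sum_iz_iv_i$ be the unique element of $U$ that agrees with $g$ on $S$.

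Let $V^{(i)}$ be $V$ with column $i$ replaced by $g$. Cramer's rule gives $z_i=\det V^{(i)}_S/\det V_S$. By Cauchy–Binet and Hadamard's inequality,

$$\mathbb Ez_i=\det\big(V^\dagger V^{(i)}\big)=\langle v_i|g\rangle,\qquad\mathbb E|z_i|^2\le\det\big(V^{(i)\dagger}V^{(i)}\big)\le\|g\|_2^2 .$$

Thus $J_Sg$ has mean $\Pi g$ and second moment at most $r\|g\|_2^2$. The average $E$ of $m$ independent maps $J_S$ has all three properties.

To draw $S$ we use the chain rule for projection determinantal processes [20]. It states that the following procedure, started at $W=U$ and repeated $r$ times, produces the required distribution: draw $a$ with probability $\langle a|\Pi_W|a\rangle/\dim W$, where $\Pi_W$ is the orthogonal projector onto $W$, and replace $W$ by $\{w\in W:w(a)=0\}$.

The distribution of $a$ is the uniform mixture of the measurement distributions of an orthogonal basis of $W$. Such a basis is found by linear algebra from the Gram matrix at the node and the amplitudes at the strings already drawn. Each basis vector is a TTN, so it can be sampled. Finally, $J_S$ is obtained by inverting an $r\times r$ matrix of amplitudes. ∎

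**Proof of Lemma 11.** Let $F=G+\psi$, where $\psi$ is a TTN with at most $\chi$ vectors per node. All norms are $2$-norms. For a node $t$, let $U_t$ be the span of its vectors. Let $\Pi_t$ be the orthogonal projector onto $U_t$, extended by the identity on the other qubits. At a leaf, $\Pi_t=I$. At an internal node with children $l,r$ we have $U_t\subseteq U_l\otimes U_r$, so

$$Q_t=\Pi_l\Pi_r-\Pi_t$$

is an orthogonal projector.

*An exact witness.* Any two of the $\Pi_t$ act on disjoint qubits or have nested ranges, so they commute. Take a joint eigenvector on which $\Pi_{\rm root}$ is $0$. A lowest node $t$ with eigenvalue $0$ is internal, and $Q_t$ has eigenvalue $1$ there. Since there are $n-1$ internal nodes,

$$I\preceq\Pi_{\rm root}+\sum_tQ_t\preceq nI .$$

Write $\mathbf QF$ for the direct sum of $\Pi_{\rm root}F$ and all the $Q_tF$. Then $\|F\|\le\|\mathbf QF\|\le\sqrt n\,\|F\|$.

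*A sampled witness.* Draw independent maps $E_t$ by Lemma 13 with $m=1024\,n\chi$, and put $\eta=(1024\,n)^{-1/2}$. Extend each $E_t$ by the identity on the other qubits. Summing over assignments to those qubits gives $\mathbb E\|(E_t-\Pi_t)H\|^2\le\eta^2\|H\|^2$ for every fixed $H$. Let $D_t=E_lE_r-E_t$. Then

$$D_t-Q_t=(E_l-\Pi_l)E_r+\Pi_l(E_r-\Pi_r)-(E_t-\Pi_t).$$

Applied to $F$, the three terms have root-mean-square norm at most $2\eta\|F\|$, $\eta\|F\|$ and $\eta\|F\|$. The first bound uses the independence of $E_l$ and $E_r$.

Let $\mathbf DF$ be the direct sum of $E_{\rm root}F$ and all the $D_tF$. We obtain

$$\mathbb E\|\mathbf DF-\mathbf QF\|^2\le16\,n\eta^2\|F\|^2=\|F\|^2/64 .$$

By Markov's inequality, with probability at least $15/16$,

$$\tfrac12\|F\|\le\|\mathbf DF\|\le2\sqrt n\,\|F\| . \tag{6}$$

*Evaluating the witness.* The vector $E_{\rm root}F$ is an explicit element of $U_{\rm root}$, determined by at most $m\chi$ amplitudes of $F$. Its squared norm is exactly computable.

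Every $E_t$ fixes $\psi$, so $D_t\psi=0$ and $D_tF=D_tG$. By property 2 of Lemma 13,

$$D_tG=\sum_ad_a\otimes G_a ,$$

where $a$ ranges over at most $(m\chi)^2+m\chi$ assignments to the qubits below $t$, and the $d_a\in U_l\otimes U_r$ are explicit. Compute an orthogonal basis $(e_i)$ of $U_l\otimes U_r$, which has at most $\chi^2$ elements. Then

$$\|D_tF\|^2=\sum_i\frac1{\|e_i\|^2}\Big\|\sum_a\langle e_i|d_a\rangle\,G_a\Big\|^2 .$$

Each inner sum can be represented in $\mathcal C$, because $\mathcal C$ is closed. Estimate all their norms with the rough estimator, using medians to make the total failure probability at most $1/16$. All summands are nonnegative, so this determines $\|\mathbf DF\|$ within the error factor of that estimator. By (6), it determines $\|F\|$ within a further factor $2\sqrt n$, with probability at least $7/8$. ∎
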